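# A DIMENSION-FREE SYMMETRIZATION INEQUALITY FOR MULTIVARIATE SELF-NORMALIZED SUMS

Claude

*Autonomous unpublished manuscript*

AMS 2020 Subject classification: Primary 60E15; secondary 62G15, 62H15.

Keywords: Self-normalization; symmetrization; exponential inequalities; Hotelling's statistic; tightness.

**Abstract**

We consider self-normalized sums of independent random vectors in $\mathbb R^q$, maximized over a convex cone of directions, with or without a convex homogeneous penalty in the denominator. We assume only that, in every direction and at every scale, the truncated first moment is at most $\kappa$ times the truncated second moment. The squared statistic is then dominated, up to the factor $(7+16\kappa)^2$ and for increasing convex test functions of moderate growth, by the same statistic computed from randomly signed and thinned observations. For the usual quadratic form this gives an explicit exponential bound of $\chi^2(q)$ order, for every sample size and dimension. For i.i.d. sequences the assumption is also necessary: it holds for some finite $\kappa$ if and only if the quadratic forms are tight.

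## 1 Introduction

Throughout, $Z_1,\dots,Z_n$ are independent random vectors in $\mathbb R^q$. They need not have a common law or any moment, and $q$ may exceed $n$. Write $\overline Z_n=n^{-1}\sum_i Z_i$, $S_n^2=n^{-1}\sum_i Z_iZ_i'$ and

$$Q_n=n\overline Z_n'S_n^{-2}\overline Z_n=\sup_{\theta\in\mathbb R^q}\frac{\left(\sum_i\theta'Z_i\right)^2}{\sum_i(\theta'Z_i)^2},\tag{1}$$

where $S_n^{-2}$ is the Moore–Penrose inverse of $S_n^2$ and $0/0=0$. Hotelling's statistic is an increasing function of $Q_n$. More generally, call *gauge* a convex function $N:\mathbb R^q\to[0,\infty]$ with $N(0)=0$ and $N(s\theta)=sN(\theta)$ for $s>0$. The set $\Theta_N=\{N<\infty\}$ is a convex cone, and we put

$$T_N(z_1,\dots,z_n)=\sup_{\theta\in\Theta_N}\frac{\left(\sum_i\theta'z_i\right)_+^2}{\sum_i(\theta'z_i)^2+N(\theta)^2}.\tag{2}$$

The choice $N=0$ gives (1). A gauge equal to $0$ on a cone and to $\infty$ elsewhere gives a one-sided or order-restricted statistic. A multiple of the Euclidean norm gives the regularized statistic studied in [10].

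For symmetric vectors, random signs may be inserted in (1) without changing its law, and bounds of $\chi^2(q)$ type follow with no further assumption [6, 20]. No such bound holds uniformly over all centered laws [1]. Bertail, Gautherat and Harari-Kermadec [3] obtained explicit bounds for centered i.i.d. vectors with covariance $S^2$ and $\gamma_4=E\|S^{-1}Z_1\|_2^4<\infty$. They also identified the main obstacle, which is that symmetrization does not preserve self-normalization. Panchenko's lemma [19] returns a sum normalized by $S_n^2+S^2$, and $S^2$ must then be removed by bounding the smallest eigenvalue of $S^{-1}S_n^2S^{-1}$. In [3] this requires $n$ to be large compared with $q\gamma_4\ge q^3$. The later eigenvalue estimates of [12, 18, 23] improve this range. The method still needs $S^2$ to exist and to be comparable with $S_n^2$, although neither property plays a role in the symmetric case.

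Much is now known about the Gaussian regime. Sharp moderate deviations for $Q_n$ in fixed dimension are proved in [11, 15]. The Wasserstein bounds of [4] assume third moments and allow $q$ up to order $n^{1/3}$. Less is known without moments. For $q=1$, Giné, Götze and Mason [8] showed that tight self-normalized sums are uniformly subgaussian, and Griffin [9] characterized tightness. For $q>1$, tightness of $(Q_n)$ implies that all its moments are bounded [7, 21]. We know of no earlier criterion for tightness when $q>1$.

In this paper we prove a symmetrization inequality with the same self-normalized statistic on both sides. It holds for every gauge and for increasing convex test functions of moderate growth, with signs that are allowed to vanish. Its constant depends only on a number $\kappa$ which compares the first two truncated moments of the one-dimensional marginals. When $\kappa$ is finite, it follows that $\sqrt{Q_n}\le(7+16\kappa)(\sqrt q+\sqrt{2t})$ with probability at least $1-e^{-t}$. For i.i.d. sequences we prove that finiteness of $\kappa$ is necessary and that the linear dependence on $\kappa$ is optimal. This determines exactly which laws obey a bound of $\chi^2(q)$ order at all sample sizes. The numerical constants are explicit, but we do not claim that they are sharp.

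## 2 Symmetrization and exponential bounds for self-normalized sums

Let $\tau(x)=\max(-1,\min(x,1))$. Symmetry will be replaced by the condition

$$\sum_{i=1}^nE\,\tau(\theta'Z_i)\le\kappa\sum_{i=1}^nE\,\tau(\theta'Z_i)^2 .\tag{3}$$

Both sides are always finite, and the length of $\theta$ sets the truncation level. For a single vector $Z$, let $\kappa(Z)\in[0,\infty]$ be the smallest $\kappa\geq0$ such that $E\tau(\theta'Z)\le\kappa E\tau(\theta'Z)^2$ for all $\theta$, with $\kappa(Z)=\infty$ if there is none. This number vanishes for symmetric laws and is invariant under invertible linear maps. If the $\kappa(Z_i)$ are finite, (3) holds with $\kappa=\max_i\kappa(Z_i)$.

Let $\varepsilon_i$ be Rademacher variables and let $\delta_i$ be Bernoulli variables with mean $1/3$, all independent and independent of the data. Put $\eta_i=\delta_i\varepsilon_i$ and

$$T_N=T_N(Z_1,\dots,Z_n),\qquad T_N^*=T_N(\eta_1Z_1,\dots,\eta_nZ_n).$$

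The vectors $\eta_iZ_i$ are independent and symmetric. For i.i.d. data the only effect of the $\delta_i$ is to replace $n$ by a binomial sample size.

Finally, let $\mathcal C$ be the class of convex, nondecreasing, continuously differentiable functions $\Phi$ on $[0,\infty)$ such that $\Phi'(x+1)\le2\Phi'(x)$ for all $x\ge0$. It contains the identity, the functions $e^{sx}$ for $0\le s\le\log2$, and the functions $(x+2p)^p$ for $p\ge1$.

**Theorem 1.** *Let $Z_1,\dots,Z_n$ be independent and let $N$ be a gauge. Suppose that (3) holds for some $\kappa\in[0,\infty)$ and all $\theta\in\Theta_N$, and put $c=7+16\kappa$. Then, for every $\Phi\in\mathcal C$,*

$$E\,\Phi\!\left(c^{-2}T_N\right)\le E\,\Phi\!\left(T_N^*\right).\tag{4}$$

*In particular $ET_N\le c^2ET_N^*$, and $\|T_N\|_{L^p}\le c^2\left(\|T_N^*\|_{L^p}+2p\right)$ for $p\ge1$.*

The proofs are given in Appendix A. They start from the standard formula

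$$T_N(z_1,\dots,z_n)=\sup_{\theta\in\Theta_N}\Big\{\sum_{i}\left[2\theta'z_i-(\theta'z_i)^2\right]-N(\theta)^2\Big\},\tag{5}$$

obtained by maximizing along each half-line. Symmetrization with a negative quadratic term is familiar from the offset Rademacher complexities of [14], where it is carried out under a boundedness or lower isometry assumption. The difficulty is that the signs also multiply the squares, which are not Lipschitz.

We therefore compare the symmetrized terms with *one-sided* squares of random orientation, which penalize large values on one side only. Convexity then gives an exact relation: of the two orientations, one yields the same supremum as the full square. A randomly oriented square can thus be exchanged for a full square that is randomly kept or deleted. This restores the self-normalized form and explains the variables $\delta_i$.

For $N=0$, the right-hand side of (4) is controlled by the classical arguments for symmetric vectors. Put $\rho_q(t)=\sqrt q+\sqrt{2t}$.

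**Theorem 2.** *Let the $Z_i$ be independent. The following bounds hold for all $q\ge1$ and $t>0$.*

**a)** *If (3) holds for some $\kappa\in[0,\infty)$ and all $\theta\in\mathbb R^q$, then, with $c=7+16\kappa$, we have $EQ_n\le c^2q$ and*

$$\Pr\left(\sqrt{Q_n}\ge c\,\rho_q(t)\right)\le e^{-t}.\tag{6}$$

**b)** *If $Z_1,Z_2,\dots$ are i.i.d. and $c=7+16\kappa(Z_1)<\infty$, then*

$$\Pr\left(\sqrt{Q_n}\ge\sqrt2\,c\,\rho_q\big(t+2\log(2+\log_2n)\big)\ \text{ for some }n\ge1\right)\le e^{-t}.$$

**c)** *Suppose that the $Z_i$ are centered, have finite third moments, and satisfy, for some $\gamma>0$ and all $\theta$,*

$$\frac1n\sum_iE|\theta'Z_i|^3\le\gamma\Big(\frac1n\sum_iE(\theta'Z_i)^2\Big)^{3/2}.$$

*Then (6) holds with $c=11$ whenever $\rho_q(t)\le\sqrt n/(29\gamma)$.*

Part a) has no remainder term and imposes no relation between $n$, $q$ and $t$. Part b) involves neither the regularizing matrix nor the determinant that appear in the mixture bounds of [5], which on the other hand cover dependent data. Part c) replaces the kurtosis $\gamma_4\ge q^2$ of [3] by a directional third moment. It gives an absolute constant for $q$ and $t$ up to a multiple of $n/\gamma^2$.

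We now turn to the converse. Let $Z,Z_1,Z_2,\dots$ be i.i.d., and consider the one-dimensional self-normalized sums

$$R_n(\theta)=\frac{\sum_{i\le n}\theta'Z_i}{\big(\sum_{i\le n}(\theta'Z_i)^2\big)^{1/2}}.$$

Let $M$ be the infimum of the $x\ge0$ such that $\Pr(R_n(\theta)>x)\le1/2$ for all $n$ and $\theta$. Let $c_*$ be the infimum of the $c>0$ such that (4) holds for all $n$, all gauges $N$ and all $\Phi\in\mathcal C$. In both definitions $\inf\emptyset=\infty$.

**Theorem 3.** *For every i.i.d. sequence in $\mathbb R^q$,*

$$\frac{\kappa(Z)}5-1\le M\le c_*\le7+16\,\kappa(Z).\tag{7}$$

*Moreover, the following statements are equivalent:*

1. *$\kappa(Z)<\infty$;*
2. *there is a finite $c$ such that (6) holds for all $n\ge1$ and $t>0$;*
3. *the sequence $(Q_n)$ is tight;*
4. *$M<\infty$.*

Thus, for i.i.d. vectors, a common bound $M$ on the medians of the one-dimensional sums implies (4) and (6) with $c=87+80M$, whatever the dimension. For $q=1$, the equivalence of statements 2 and 3 is the theorem of [8], and statement 1 is a form of Griffin's criterion [9].

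**Remark 1.** *The size of $\kappa$.* Suppose that $Z$ is centered and that $\|\theta'Z\|_{L^2}\le L\|\theta'Z\|_{L^1}<\infty$ for all $\theta$. Then $\kappa(Z)\le2L$. Indeed, let $X=\theta'Z$, $\sigma^2=EX^2$ and $v=E\tau(X)^2$. The Cauchy–Schwarz inequality gives $E|\tau(X)|\le\sqrt v$ and $E|X-\tau(X)|\le\sigma\sqrt v$. Hence $\sigma\le L(1+\sigma)\sqrt v$, and

$$E\tau(X)\le\min(1,\sigma)\sqrt v\le\frac{2\sigma}{1+\sigma}\sqrt v\le2Lv.$$

In particular $\kappa(Z)$ is finite for every centered law with a covariance matrix.

Moments are not needed, however. Let $\Pr(X>x)=x^{-\alpha}$ for $x\ge1$, with $0<\alpha<1$. For $0<s\le1$ we have $E\tau(sX)\le s^\alpha/(1-\alpha)$ and $E\tau(sX)^2\ge s^\alpha$, and it follows that $\kappa(X)\le1/(1-\alpha)$. Since (3) is preserved by mixtures, $\kappa(XU)\le\kappa(X)$ for every random vector $U$ independent of $X$.

**Remark 2.** *Sharpness.* The order $\kappa^2q$ in Theorem 2 a) is optimal jointly in $\kappa$ and $q$. Let $X$ be real with $5<k<\kappa(X)<\infty$. The proof of Theorem 3 provides an $m$ for which the squared self-normalized sum of $m$ copies of $X$ has mean at least $(k/5-1)^2/2$. Take independent copies $X_{ij}$ of $X$ and the canonical basis $(e_j)$. The $mq$ vectors $X_{ij}e_j$ satisfy (3) with $\kappa=\kappa(X)$, and $EQ_{mq}\ge q(k/5-1)^2/2$.

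Inequality (4) can also be reversed when the data are i.i.d. and $N$ is even. Let $T^\pm$ be the statistic (2) computed from the $Z_i$ with $\eta_i=\pm1$. Then $\sqrt{T_N^*}\le\sqrt{T^+}+\sqrt{T^-}$, and therefore

$$E\Phi(T_N^*/4)\le\max_{m\le n}E\Phi\big(T_N(Z_1,\dots,Z_m)\big).$$

**Remark 3.** *The role of convexity.* The constant in (4) does not depend on $q$. By monotone convergence, Theorem 1 therefore applies to self-normalized empirical processes, as in [2], indexed by a convex cone generated by countably many measurable functions, provided that its elements satisfy (3).

Convexity cannot be dropped. Let $n\ge2$, $q=n^3$ and $Z_i=e_{J_i}$, where the $J_i$ are independent and uniform on $\{1,\dots,q\}$. For each set $A$ of at most $n$ indices, let $\theta^A_j=1$ if $j\in A$ and $\theta_j^A=-n^j$ otherwise. Condition (3) holds with $\kappa=0$ on the union of the half-lines $\mathbb R_+\theta^A$. The supremum of the unpenalized ratio in (2) over this union equals $n$, as one sees by taking $A=\{J_1,\dots,J_n\}$.

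Now replace $Z_i$ by $\eta_iZ_i$. With probability at least $1-1/(2n)$ the $J_i$ are distinct. In that case, for each $A$, either the ratio equals $(\sum\eta_i)_+^2/\sum\eta_i^2$, or one summand is at least $n$ times as large in absolute value as every other and the ratio is at most $4$. The symmetrized supremum thus has mean at most $5$.

Theorem 2 yields non-asymptotic confidence regions in models where $S_n^2$ is not close to any deterministic matrix. Consider the regression $Y_i=x_i'\beta+\xi_i$ with independent pairs $(x_i,\xi_i)$. Suppose that the conditional law of $\xi_i$ given $x_i$ has coefficient $\kappa(\cdot)$ at most $\kappa$. Then $Z_i=\xi_ix_i$ satisfies (3), whatever the regressors and the heteroskedasticity. The set of $b$ for which the statistic (1) of the vectors $(Y_i-x_i'b)x_i$ is less than $(7+16\kappa)^2\rho_q(t)^2$ therefore contains $\beta$ with probability at least $1-e^{-t}$. By [1], some prior information such as a bound on $\kappa$ is unavoidable.

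## A Proofs of the main results

### A.1 Some lemmas

The random suprema below are suprema of continuous functions of the data, and so are measurable. They are nonnegative because $\theta=0$ is allowed, and they are at most $n$.

The first lemma is the one-coordinate step in the contraction principle of Ledoux and Talagrand [13, Theorem 4.12]. We include its proof for completeness.

**Lemma 1.** *Let $u,x,y$ be real functions on a set $\Theta$, such that $|x(\theta)|\le|y(\theta)|$ and $|x(\theta)-x(\vartheta)|\le|y(\theta)-y(\vartheta)|$ for all $\theta,\vartheta$. Suppose that $a_\pm=\sup(u\pm x)$ and $b_\pm=\sup(u\pm y)$ belong to $[0,\infty)$. Then, for $\Phi\in\mathcal C$,*

$$\Phi(a_+)+\Phi(a_-)\le\Phi(b_+)+\Phi(b_-).$$

*Proof.* Order the two pairs as $a_1\ge a_2$ and $b_1\ge b_2$. Then $a_1=\sup(u+|x|)\le b_1$, and

$$a_1+a_2=\sup_{\theta,\vartheta}\left\{u(\theta)+u(\vartheta)+|x(\theta)-x(\vartheta)|\right\}\le b_1+b_2.$$

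If $a_2\le b_2$, the claim follows from monotonicity. Otherwise $0<a_2-b_2\le b_1-a_1$, and convexity gives

$$\Phi(a_2)-\Phi(b_2)\le\Phi'(a_1)(b_1-a_1)\le\Phi(b_1)-\Phi(a_1).\qquad\square$$

Define the one-sided squares

$$\phi_1(a)=1-(1-a)_+^2,\qquad\phi_2(a)=-(a-1)_+^2.$$

They are concave, they vanish at $0$, and their sum is $2a-a^2$.

The next lemma is the only place where convexity of the index set is used. It rests on the fact that a convex set which meets both sides of a hyperplane also meets the hyperplane. The same fact underlies the count of regions in Wendel's theorem [22]. Exchanging random orientation for random deletion, one coordinate at a time, is analogous to McDiarmid's comparisons for percolation [17].

**Lemma 2.** *Let $\Theta\subset\mathbb R^q$ be convex with $0\in\Theta$. Let $u:\Theta\to\mathbb R$ be concave and bounded above, with $u(0)=0$, and let $a$ be a linear form. Then, for $\Phi\in\mathcal C$ and with suprema taken over $\Theta$,*

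$$\Phi\big(\sup[u+\phi_1(a)]\big)+2\Phi\big(\sup[u+\phi_2(a)]\big)\le\Phi\big(\sup[u+2a-a^2]\big)+2\Phi(\sup u).$$

*Proof.* Put

$$A=\sup[u-(1-a)_+^2],\qquad B=\sup[u-(a-1)_+^2],$$

$$L=\sup[u-(1-a)^2],\qquad U=\sup u.$$

We must show that

$$\Phi(1+A)+2\Phi(B)\le\Phi(1+L)+2\Phi(U).\tag{8}$$

The four arguments are nonnegative, and both $A$ and $B$ lie in $[L,U]$.

We claim that $\min(A,B)=L$. Let $y<\min(A,B)$, and choose $\theta_1,\theta_2\in\Theta$ with

$$u(\theta_1)-(1-a(\theta_1))_+^2>y,\qquad u(\theta_2)-(a(\theta_2)-1)_+^2>y.$$

If $a(\theta_1)\le1$ or $a(\theta_2)\ge1$, the corresponding one-sided square is the full square, so that $L>y$. Otherwise $a(\theta_2)<1<a(\theta_1)$, and some point $\theta_0$ of the segment $[\theta_1,\theta_2]$ satisfies $a(\theta_0)=1$. By concavity, $L\ge u(\theta_0)\ge\min(u(\theta_1),u(\theta_2))>y$. This proves the claim.

If $A=L$, then (8) follows from $B\le U$. If $B=L$, then $0\le L\le U$, and

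$$\Phi(1+A)-\Phi(1+L)\le\int_L^U\Phi'(1+x)\,dx\le2\int_L^U\Phi'(x)\,dx=2\Phi(U)-2\Phi(B),$$

which is again (8). $\square$

We can now prove the main inequality. It makes no assumption on the laws of the $Z_i$.

**Lemma 3.** *Let $g:\mathbb R\to\mathbb R$ be Lipschitz, with $g(0)=0$ and $|g'(a)|\le\frac13(1-|a|)_+$ almost everywhere. For independent $Z_1,\dots,Z_n$ and a gauge $N$, put*

$$W=\sup_{\theta\in\Theta_N}\Big\{\sum_{i}\Big[g(\theta'Z_i)-Eg(\theta'Z_i)-\tfrac12(\theta'Z_i)^2\Big]-N(\theta)^2\Big\}.$$

*Then $E\Phi(W)\le E\Phi(T_N^*)$ for every $\Phi\in\mathcal C$.*

*Proof.* For functions $h_1,\dots,h_n$ of $\theta$, we use the abbreviation

$$\mathcal S[h_i]=\sup_{\theta\in\Theta_N}\Big\{\sum_ih_i(\theta)-N(\theta)^2\Big\},$$

and we write $f_i=\theta'Z_i$. Let

$$\phi(a)=\tfrac13\phi_1(a)+\tfrac23\phi_2(-a),$$

and decompose $\phi=v-w$, with $v$ odd and $w$ even. Direct computation gives

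$$v(a)=\frac{2a}3,\quad w(a)=\frac{a^2}3\qquad(0\le a\le1),$$

$$v(a)=\frac{a^2}2-\frac a3+\frac12,\quad w(a)=\frac{a^2}2-\frac a3+\frac16\qquad(a\ge1).$$

Hence, on the whole line,

$$0\le w(a)\le\frac{a^2}2,\qquad v'(a)-|w'(a)|=\frac23(1-|a|)_+.$$

The function $\psi=2g-w$ therefore satisfies $|\psi'|\le v'$ almost everywhere. Since $\psi(0)=v(0)=0$, we obtain

$$|\psi(a)|\le|v(a)|,\qquad|\psi(a)-\psi(b)|\le|v(a)-v(b)|.\tag{9}$$

Note also that $\pm\psi-w\le2|g|\le1/3$ and $\phi\le1/3$. The proof now has four steps.

i) *Independent copy.* Let $(\tilde Z_i)$ be a copy of $(Z_i)$, independent of everything else, and let $\tilde f_i=\theta'\tilde Z_i$. By $w(a)\le a^2/2$ and Jensen's inequality,

$$E\Phi(W)\le E\Phi\big(\mathcal S[g(f_i)-g(\tilde f_i)-w(f_i)]\big).$$

Moreover,

$$g(f_i)-g(\tilde f_i)-w(f_i)=\tfrac12\big(\psi(f_i)-w(f_i)\big)+\tfrac12\big(-\psi(\tilde f_i)-w(\tilde f_i)\big).$$

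Exchange $Z_i$ and $\tilde Z_i$ whenever $\varepsilon_i=-1$. This preserves the joint law of the two samples, and it turns the last expression into

$$\tfrac12\big(\varepsilon_i\psi(f_i)-w(f_i)\big)+\tfrac12\big(-\varepsilon_i\psi(\tilde f_i)-w(\tilde f_i)\big).$$

The two families in parentheses have the same law. Since $\mathcal S$ is convex and $\Phi$ is convex and nondecreasing, it follows that

$$E\Phi(W)\le E\Phi\big(\mathcal S[\varepsilon_i\psi(f_i)-w(f_i)]\big).\tag{10}$$

ii) *Contraction.* We replace $\psi$ by $v$ in (10), successively for $i=1,\dots,n$. At stage $i$, condition on the data and on all signs except $\varepsilon_i$. Apply Lemma 1 with $x=\psi(f_i)$, $y=v(f_i)$, and $u$ equal to the sum of all remaining terms, including $-w(f_i)-N^2$. Its hypotheses hold by (9). Since $\varepsilon_iv(a)-w(a)=\phi(\varepsilon_ia)$, we get

$$E\Phi(W)\le E\Phi\big(\mathcal S[\phi(\varepsilon_if_i)]\big).\tag{11}$$

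iii) *Random orientation.* By the definition of $\phi$, the quantity $\phi(\varepsilon_if_i)$ is the mean, with respect to $\delta_i$, of

$$\delta_i\phi_1(\varepsilon_if_i)+(1-\delta_i)\phi_2(-\varepsilon_if_i).$$

Apply Jensen's inequality in (11), and then change $\varepsilon_i$ into $-\varepsilon_i$ whenever $\delta_i=0$. This change preserves the joint law of $(\delta_i,\varepsilon_i)_{i\le n}$. With $a_i=\varepsilon_if_i$, we obtain

$$E\Phi(W)\le E\Phi\big(\mathcal S[\delta_i\phi_1(a_i)+(1-\delta_i)\phi_2(a_i)]\big).\tag{12}$$

iv) *Return to full squares.* We replace the $i$-th term in (12) by $\delta_i(2a_i-a_i^2)$, successively for $i=1,\dots,n$. At stage $i$, condition on everything except $\delta_i$. The function

$$u=\sum_{j<i}\delta_j(2a_j-a_j^2)+\sum_{j>i}\big(\delta_j\phi_1(a_j)+(1-\delta_j)\phi_2(a_j)\big)-N^2$$

is concave on $\Theta_N$, is bounded above, and vanishes at $0$. The function $a_i$ is linear in $\theta$. Since $\Pr(\delta_i=1)=1/3$, Lemma 2 states exactly that the replacement does not decrease the conditional expectation. After $n$ stages,

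$$E\Phi(W)\le E\Phi\big(\mathcal S[2\eta_if_i-(\eta_if_i)^2]\big).$$

By (5), the right-hand side is $E\Phi(T_N^*)$. $\square$

The last lemma collects classical facts about the symmetric case.

**Lemma 4.** *We have $ET_0^*\le q$, and $E\exp(sT_0^*)\le(1-2s)^{-q/2}$ for $0\le s<1/2$. Moreover, for $t>0$,*

$$\inf_{0\le s<1/2}e^{-s\rho_q(t)^2}(1-2s)^{-q/2}\le e^{-t}.\tag{13}$$

*Proof.* Condition on the $Z_i$ and the $\delta_i$. Then $T_0^*=\|\Pi\varepsilon\|_2^2$, where $\Pi$ is the orthogonal projection of $\mathbb R^n$ onto $\{(\delta_i\theta'Z_i)_{i\le n}:\theta\in\mathbb R^q\}$. Its rank is at most $q$, which gives the first bound. If $G$ is an independent standard Gaussian vector in $\mathbb R^n$, the inequality $\cosh x\le e^{x^2/2}$ yields

$$Ee^{s\|\Pi\varepsilon\|_2^2}=Ee^{\sqrt{2s}\,\varepsilon'\Pi G}\le Ee^{s\|\Pi G\|_2^2}\le(1-2s)^{-q/2}.$$

For (13), put $x=\sqrt{2t/q}$ and choose $1-2s=(1+x)^{-2}$. The logarithm of the expression to be minimized is then $q\log(1+x)-qx-qx^2/2\le-t$. $\square$

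### A.2 Proof of Theorem 1

Put $r=(1+4\kappa)/c\in(0,1)$ and

$$g(a)=\frac{2r}c\left(\tau(a/r)-\kappa\,\tau(a/r)^2\right).\tag{14}$$

We have $g'(a)=0$ for $|a|>r$. For $|a|<r$,

$$|g'(a)|\le\frac{2+4\kappa}c=\frac{1-r}3\le\frac{1-|a|}3.$$

Lemma 3 therefore applies to $g$. Since $\tau(x)\ge x-x^2/4$ and $\tau(x)^2\le x^2$ for all real $x$,

$$g(a)\ge\frac{2a}c-\frac{1+4\kappa}{2cr}\,a^2=\frac{2a}c-\frac{a^2}2.$$

Consequently,

$$W\ge\sup_{\theta\in\Theta_N}\Big\{\sum_i\Big[\frac2c\,\theta'Z_i-(\theta'Z_i)^2\Big]-N(\theta)^2-\sum_iEg(\theta'Z_i)\Big\}.\tag{15}$$

Condition (3), applied to $\theta/r$, says that $\sum_iEg(\theta'Z_i)\le0$. Drop this term and replace $\theta$ by $\theta/c$. Formula (5) gives $W\ge c^{-2}T_N$, and (4) follows from Lemma 3.

The last two assertions follow by taking $\Phi(x)=x$, and by taking $\Phi(x)=(x+2p)^p$ and using Minkowski's inequality. The latter function belongs to $\mathcal C$ because $(1+1/(2p))^{p-1}\le e^{1/2}<2$. $\square$

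### A.3 Proof of Theorem 2

a) Theorem 1 with $N=0$ and Lemma 4 give $EQ_n\le c^2q$. Since $1/2<\log2$, they also give

$$E\exp(sQ_n/c^2)\le(1-2s)^{-q/2},\qquad0\le s<1/2.\tag{16}$$

Markov's inequality and (13) yield (6).

b) We use the reverse submartingale property of convex functionals of the empirical measure, as in [16]. By (5), $Q_n/n$ is a supremum of empirical means. The empirical measure of $n+1$ observations is the average of the $n+1$ empirical measures obtained by deleting one observation. Let $\mathcal E_n$ be the $\sigma$-field generated by the symmetric functions of $Z_1,\dots,Z_n$ and by $Z_{n+1},Z_{n+2},\dots$ It follows that

$$\frac{Q_{n+1}}{n+1}\le E\Big(\frac{Q_n}n\,\Big|\,\mathcal E_{n+1}\Big).$$

Fix $m=2^j$. For $0\le s<1/2$, the variables $\exp(smQ_n/(c^2n))$, $n\ge m$, form a reverse submartingale. Doob's maximal inequality, (16) for $Q_m$, and (13) show that, for every $t_j>0$,

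$$\Pr\Big(\max_{m\le n<2m}Q_n\ge2c^2\rho_q(t_j)^2\Big)\le\Pr\Big(\max_{m\le n<2m}\frac{mQ_n}{c^2n}\ge\rho_q(t_j)^2\Big)\le e^{-t_j}.$$

Take $t_j=t+2\log(j+2)$ and sum over $j\ge0$. The result follows because $\sum_{j\ge0}(j+2)^{-2}<1$ and $j\le\log_2n$ on the $j$-th block.

c) Take $N=0$ and the function (14) with $\kappa=1/4$, so that $c=11$ and $r=2/11$. Neither Lemma 3 nor inequality (15) uses condition (3). By Lemmas 3 and 4,

$$\Pr\left(W\ge\rho_q(t)^2\right)\le e^{-t}.\tag{17}$$

For all real $x$,

$$\tau(x)-\frac{\tau(x)^2}4\le x-\frac{x^2}4+\frac{|x|^3}4.$$

This is immediate for $x\ge-1$. For $x=-y<-1$ it reads $(y-1)(2-y)(y+2)\le1$. That is clear for $y\geq2$, and on $[1,2]$ it follows from $(y-1)(2-y)\le1/4$.

Let $\sigma(\theta)^2=n^{-1}\sum_iE(\theta'Z_i/r)^2$. Since the $Z_i$ are centered and $2r/c=4/121$, we obtain

$$-\sum_iEg(\theta'Z_i)\ge\frac n{121}\left(\sigma(\theta)^2-\gamma\sigma(\theta)^3\right).\tag{18}$$

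The concave quadratic function $\sum_i[\frac2{11}\theta'Z_i-(\theta'Z_i)^2]$ attains its maximum $Q_n/121$ at some $\hat\theta$, and it is nonnegative on the segment $[0,\hat\theta]$. If $\sigma(\hat\theta)\le2/(3\gamma)$, then (15) and (18), evaluated at $\hat\theta$, give $121W\ge Q_n$. Otherwise some point of the segment satisfies $\sigma(\theta)=2/(3\gamma)$, and evaluation at this point gives $121W\ge4n/(27\gamma^2)$. In both cases,

$$121\,W\ge\min\Big(Q_n,\frac{4n}{27\gamma^2}\Big).$$

The assumption $\rho_q(t)\le\sqrt n/(29\gamma)$ implies $121\rho_q(t)^2\le4n/(27\gamma^2)$. Hence $Q_n\ge121\rho_q(t)^2$ forces $W\ge\rho_q(t)^2$, and (17) concludes the proof. $\square$

### A.4 Proof of Theorem 3

The last inequality in (7) is Theorem 1.

To prove $M\le c_*$, suppose that (4) holds with a constant $c$ for all $n$, $N$ and $\Phi$. Fix $\theta$, and let $N$ be $0$ on $\mathbb R_+\theta$ and $\infty$ elsewhere. Then $T_N=(R_n(\theta))_+^2$. Conditionally on the $Z_i$ and the $\delta_i$, the variable $T_N^*$ is the squared positive part of a symmetric variable with variance at most $1$. Thus $ET_N\le c^2ET_N^*\le c^2/2$, and Markov's inequality gives $\Pr(R_n(\theta)>c)\le1/2$. Hence $M\le c$.

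For the first inequality in (7) we may assume that $\kappa(Z)>5$. Let $5<k<\kappa(Z)$. Choose $\theta$ such that $X=\theta'Z$ satisfies $\mu>kv$, where $\mu=E\tau(X)$ and $v=E\tau(X)^2$. Since $\mu^2\le v$, we have $0<v<1/25$. There is therefore an integer $n$ with $1/5<nv<1/4$. With $X_i=\theta'Z_i$, the inequalities of Markov and Chebyshev give

$$\Pr\Big(\sum_{i\le n}\tau(X_i)^2\ge1\Big)\le nv<\frac14,\qquad\Pr\Big(\sum_{i\le n}\tau(X_i)\le n\mu-1\Big)\le nv<\frac14.$$

With probability greater than $1/2$, neither event occurs. In that case every $|X_i|$ is less than $1$, so $\tau(X_i)=X_i$, and

$$\sum_{i\le n}X_i^2<1,\qquad\sum_{i\le n}X_i>n\mu-1>\frac k5-1>0.$$

Therefore $\Pr(R_n(\theta)>k/5-1)>1/2$, and $M\ge k/5-1$. Letting $k$ increase to $\kappa(Z)$ completes the proof of (7).

It remains to check the equivalences. Statement 1 implies statement 2 by Theorem 2 a), and statement 2 clearly implies statement 3. Statement 3 implies statement 4 because $R_n(\theta)^2\le Q_n$ for every $\theta$. Finally, statement 4 implies statement 1 by (7). $\square$
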